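# Confidence bands for derivatives of repeated curves from pointwise correlations, and a sharp Gaussian comparison inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** A working correlation structure adjusts a confidence band for repeatedly observed curves by rescaling the standard error, while the critical value remains that of a single visit. We determine how wrong this value can be when the within-subject correlation is right at every location but the dependence is otherwise arbitrary. Let $z$ be the pointwise and $q$ the single-visit simultaneous critical value, both with error $\alpha/2$ in each tail, and let averaging over visits multiply the variance at $s$ by $\theta(s)$. For an asymptotically Gaussian estimator with consistently estimated variances and $q$, the critical value $z+(q-z)\theta(s)^{-1/2}$ is asymptotically valid under any within-subject dependence. No smaller function of $\theta(s)$ and $q$ is. The proof rests on a new bound for the Hessian of the multivariate normal distribution function where that function is at least one half. For events of probability at least one half, it yields a comparison inequality that contains those of Slepian and Anderson and also tightens each constraint by the best possible multiple of the drop in its standard deviation.

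## 1. Introduction

A simultaneous confidence band (SCB) for the mean of densely observed curves, or for one of its derivatives, has two ingredients: a standard error function and a critical value for the maximum of a Gaussian process [4, 6]. Cao [3] constructed such bands for derivatives when each subject supplies curves at several visits. The implementation recommended there imposes an exchangeable (EC), autoregressive or Toeplitz correlation on the visits. Under each of these structures, the covariance of the pooled estimator is a multiple of the covariance of one visit. Dependence then changes the standard error and leaves the critical value alone.

Our objective is to find out whether correcting the standard error is enough, and if not, exactly what must be added. For a scalar mean it is enough, and the correction is the design effect of [9]. For curves, dependence between visits is often fitted one location at a time, after which joint bands require a further estimate of the covariance between locations, or resampling [5, 12]. We ask what the pointwise fits and the single-visit critical value guarantee by themselves.

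The available comparison inequalities do not answer this question. Slepian's inequality [16] requires equal variances. Anderson's inequality [1] says that decreasing a covariance matrix increases the probability of a symmetric convex set. It has recently been extended to convex sets of probability at least one half by Fogarty [8], the closest earlier result, and to convex sets with Gaussian barycenter at the origin in [13, Lemma 1.13]. All of these keep the set fixed. They justify using the single-visit band for the pooled estimator, but give no credit for its smaller variance. Kac–Rice bands such as [11] need the roughness of the pooled process, which is further information about the dependence.

We show that the *margin* by which a simultaneous limit exceeds the pointwise limit can be carried over unchanged to any smaller covariance, at every confidence level of at least one half. The main difficulty is that the variance may fall by a different amount at each location. Ehrhard's inequality [7], in the differential form of Kolesnikov and Milman [10], controls only an average of these amounts. We obtain the missing control by moving the constraints along the ground state of the Hessian of the normal distribution function.

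The resulting band is valid under arbitrary within-subject dependence. With equal-tailed calibration it is the narrowest valid band whose critical value depends only on the local design effect and the single-visit critical value. Correcting only the standard error can give coverage arbitrarily close to zero when the latter value is large.

The rest of the paper proceeds as follows. Section 2 introduces the model. Section 3 states the Gaussian inequalities. Section 4 gives the bands, their optimality and the paired two-sample case. Section 5 discusses implementation and gives numerical values. Assumptions and proofs are in the Appendix.

## 2. The model and critical values

### 2.1. Repeatedly observed curves

Subject $i=1,\ldots,n$ has curves $X_{i1},\ldots,X_{im}$ on $[0,1]$ with common mean $\mu$. Subjects are independent and identically distributed, and $m$ is fixed. The target is $\mu^{(\nu)}$ for some $\nu\ge0$. It is estimated by $\hat\mu^{(\nu)}$, for instance the pooled spline estimator of [3] based on noisy discrete measurements.

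Write $G^{(\nu)}_{jj'}(s,t)=\mathrm{Cov}\{X_{ij}^{(\nu)}(s),X_{ij'}^{(\nu)}(t)\}$, and define

$$\Omega=m^{-2}\sum_{j,j'=1}^mG^{(\nu)}_{jj'},\qquad K=m^{-1}\sum_{j=1}^mG^{(\nu)}_{jj}.$$

Here $\Omega$ is the covariance of a subject's average derivative, and $K$ is the single-visit covariance averaged over visits. No structure is placed on $G^{(\nu)}_{jj'}$. The difference $K-\Omega$ is the average covariance of the deviations of the $m$ derivative curves from their subject mean. Hence

$$K-\Omega\ \text{ is positive semidefinite.}\tag{2.1}$$

Put

$$\sigma^2(s)=\Omega(s,s),\qquad \tau^2(s)=K(s,s),\qquad \theta(s)=\sigma^2(s)/\tau^2(s).$$

The design effect at $s$ is $m\theta(s)$. It depends only on the covariances between visits at that location. Let $Z_\Omega$ and $Z_K$ be centered Gaussian processes with covariances $\Omega$ and $K$.

### 2.2. Variance-corrected bands

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z_p=\Phi^{-1}(p)$. For $\alpha\in(0,1)$, define the single-visit critical values $q$ and $Q$ by

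$$P\Big\{\sup_s\frac{Z_K(s)}{\tau(s)}\le q\Big\}=1-\frac\alpha2,\qquad P\Big\{\sup_s\frac{|Z_K(s)|}{\tau(s)}\le Q\Big\}=1-\alpha .$$

Then $z_{1-\alpha/2}\le Q\le q$. The equal-tailed value $q$ controls the upper and lower limits separately, and it costs little when $K(s,t)\ge0$ throughout. In that case Slepian's inequality places its two-sided coverage between $1-\alpha$ and $1-\alpha+\alpha^2/4$.

The working structures of [3, Section 4.1] give $\Omega=\theta K$ with constant $\theta$. The population version of the resulting band is

$$\hat\mu^{(\nu)}(s)\pm n^{-1/2}Q\,\sigma(s).\tag{2.2}$$

We call (2.2) the variance-corrected band.

## 3. Gaussian inequalities

Inequalities between vectors are understood coordinatewise.

**THEOREM 1.** *Let $F$ be the distribution function of a nondegenerate centered Gaussian vector in $\mathbb R^d$ with standard deviations $\sigma_k$, and let $F_k=\partial F/\partial b_k$. If $F(b)\ge1/2$, then for every $f\in\mathbb R^d$,*

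$$-f^{\mathrm T}\nabla^2F(b)f\ \ge\ \Phi^{-1}\{F(b)\}\sum_{k=1}^d\frac{F_k(b)}{\sigma_k}f_k^2 .\tag{3.1}$$

Equality holds when $d=1$. With $u=\Phi^{-1}\{F(b)\}$, Ehrhard's inequality bounds the left side below by $u(\sum_kF_kf_k)^2/\varphi(u)$. This is the polyhedral form of [10, Theorem 1.1]. Combined with Gaussian isoperimetry, it gives (3.1) when $f_k$ is proportional to $\sigma_k$. However, that bound vanishes on a hyperplane, whereas the right side of (3.1) is positive definite whenever $F(b)>1/2$.

**THEOREM 2.** *Let $X^0,X^1$ be centered Gaussian vectors with covariance matrices $\Sigma_0,\Sigma_1$, possibly singular, and vectors of standard deviations $\sigma^0,\sigma^1$. Suppose $\Delta=\Sigma_1-\Sigma_0$ satisfies*

$$\Delta_{kk}\ge0,\qquad \Delta_{kl}\le(\Delta_{kk}\Delta_{ll})^{1/2}\qquad\text{for all }k,l.\tag{3.2}$$

*Let $z\ge0$ and $c\in\mathbb R^d$. If $P(X^1\le z\sigma^1+c)\ge\Phi(z)$, then*

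$$P(X^0\le z\sigma^0+c)\ \ge\ P(X^1\le z\sigma^1+c).\tag{3.3}$$

*The same holds for continuous centered Gaussian processes on a compact metric space, with $c$ continuous.*

Thus the $k$-th threshold may be lowered by $z(\sigma^1_k-\sigma^0_k)$ without loss of probability. The case $d=1$, $c=0$ shows that no larger multiple is possible.

Condition (3.2) involves only pairs of coordinates. It holds when $\Delta$ is positive semidefinite. Taking $z=0$ and writing a closed convex set as a countable intersection of half-spaces then recovers the covariance comparison of [8], and that of [1] for probabilities of at least one half. When $\Delta$ has zero diagonal, (3.2) is Slepian's condition.

**REMARK 1.** The theorem fails for every $z<0$. Take $\Sigma_0=I$, $\Sigma_1=I+\mathbf{11}^{\mathrm T}$ and $c_k=M_d+(1-\sqrt2)z+\epsilon$. Here $M_d$ is the median of the maximum of $d$ independent standard normal variables, and $0<\epsilon<(2-\sqrt2)|z|$. That maximum is $M_d+o_P(1)$ as $d\to\infty$. So the right side of (3.3) tends to $\Phi(z+\epsilon)$, while the left side tends to zero.

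## 4. Confidence bands

Throughout this section and the next, $z=z_{1-\alpha/2}$.

### 4.1. Asymptotic bands under arbitrary dependence

**THEOREM 3.** *Suppose Assumptions (A1)–(A3) in the Appendix hold.*

*(i) For $\alpha\in(0,1)$, each limit of the band*

$$\hat\mu^{(\nu)}(s)\pm n^{-1/2}\big\{z\,\hat\sigma(s)+(\hat q-z)\,\hat\tau(s)\big\},\qquad s\in[0,1],\tag{4.1}$$

*is crossed by $\mu^{(\nu)}$ with probability at most $\alpha/2+o(1)$. In particular, its coverage is at least $1-\alpha+o(1)$.*

*(ii) For $\alpha\le1/2$, the coverage is also at least $1-\alpha+o(1)$ if $(z,\hat q)$ in (4.1) is replaced by $(z_{1-\alpha},\hat Q)$.*

The band (4.1) is the pointwise interval for the pooled estimator plus the margin of the single-visit band. In units of the pooled standard error, its critical value is

$$z+(q-z)\,\theta(s)^{-1/2}.\tag{4.2}$$

Anderson's inequality and [8] would give $Q\,\theta(s)^{-1/2}$ and $q\,\theta(s)^{-1/2}$, respectively.

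**REMARK 2.** Theorem 2 allows margins of any shape. For exchangeable visits, $\Omega=B+W/m$ with $W$ positive semidefinite. A continuous margin that gives error at most $\alpha/2$ in each tail for $m$ visits therefore does so for every larger number of visits. Consequently, the least area between an equal-tailed SCB and the pointwise intervals is nonincreasing in $m$ in the Gaussian limit.

### 4.2. Optimality

Let $R$ be an $m\times m$ correlation matrix such that $R-\epsilon^2\mathbf{11}^{\mathrm T}$ is positive semidefinite for some $\epsilon>0$. Every positive definite correlation matrix qualifies, and so does $\mathbf{11}^{\mathrm T}$. Let $g$ denote a standard normal variable.

**THEOREM 4.** *Fix such an $R$, an order $\nu\ge0$ and a number $q\ge z$. Put $\theta=m^{-2}\mathbf 1^{\mathrm T}R\mathbf 1$. There is a sequence of Gaussian models, each with infinitely differentiable curves, finitely many principal components and the same covariance at all visits, such that:*

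*(i) In each model, $\{X^{(\nu)}_{ij}(s)\}_{j=1}^m$ has correlation matrix $R$ at every $s$, and the equal-tailed single-visit critical value is $q$.*

*(ii) Along the sequence, $Q\to q$. The correlation matrices of $\{X_{ij}(s)\}_{j=1}^m$ and of $\{\int_0^1X_{ij}\}_{j=1}^m$ tend to $R$.*

*(iii) Along the sequence, in distribution,*

$$\sup_s|Z_\Omega(s)|/\sigma(s)\ \longrightarrow\ |g|+(q-z)\theta^{-1/2}.$$

**COROLLARY 1.** *Let $m\ge2$. Suppose a function $\omega$ satisfies*

$$P\{|Z_\Omega(s)|\le\omega(\theta(s),q)\,\sigma(s)\text{ for all }s\}\ge1-\alpha$$

*in every model obeying (A1). Then $\omega(\theta,q)\ge z+(q-z)\theta^{-1/2}$ for all $0<\theta\le1$ and $q\ge z$.*

*Moreover, along the models of Theorem 4, the limiting coverage of the variance-corrected band (2.2) tends to*

$$\max\Big[\,2\Phi\big\{q-(q-z)\theta^{-1/2}\big\}-1,\ 0\,\Big].\tag{4.3}$$

*This is zero when $\theta<1$ and $q\ge z/(1-\theta^{1/2})$.*

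In these models each subject carries a small oscillating component that persists across visits. It barely affects the variance, but averaging over visits does not reduce its maximum. By (ii), it also has a vanishing effect on the correlations of curve averages, from which [3] estimates the working parameters.

This does not contradict [3], whose structured band assumes one correlation matrix for all principal components. It shows that the assumption cannot be weakened to correct pointwise correlations, even when $R=I$.

**REMARK 3.** Optimality is proved for the equal-tailed calibration. With $Q$ in place of $q$, consider the largest $a$ for which the half-width $a\sigma+(Q-a)\tau$ is always valid. For $\alpha\le1/2$, Theorems 3(ii) and 4 place it between $z_{1-\alpha}$ and $z_{1-\alpha/2}$. We have not determined it.

### 4.3. The difference between two derivative functions in paired samples

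The two-sample band in [3] is derived for independent groups, and it is applied to male and female mortality in the same 41 countries. For a scalar difference, ignoring positive correlation is conservative. For curves there is a threshold.

Suppose both samples come from the same $n$ subjects. Suppose also that the two estimation errors, multiplied by $n^{1/2}$, converge jointly in $C[0,1]^2$ to a centered Gaussian pair $(Z_1,Z_2)$ with marginal covariances $\Omega_1,\Omega_2$. Assume $v^2(s)=(\Omega_1+\Omega_2)(s,s)>0$, and put

$$r(s)=2\,\mathrm{Cov}\{Z_1(s),Z_2(s)\}/v^2(s).$$

When the two variances agree, $r(s)$ is the pointwise correlation. Let $q_{\rm diff}$ be defined as $q$ was, with $\Omega_1+\Omega_2$ in place of $K$. The equal-tailed unpaired band has half-width $n^{-1/2}\hat q_{\rm diff}\hat v(s)$, where $\hat q_{\rm diff}$ is consistent and $\hat v$ is uniformly consistent.

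**COROLLARY 2.** *Under these conditions, the unpaired band has coverage at least $1-\alpha+o(1)$ if*

$$z\{1-r(s)\}^{1/2}+\sqrt2\,(q_{\rm diff}-z)\le q_{\rm diff}\qquad\text{for all }s.\tag{4.4}$$

*For every constant $r\in(-1,1)$ and $q_{\rm diff}\ge z$ violating (4.4), there is a Gaussian model with these values whose limiting coverage is below $1-\alpha$.*

At $\alpha=0.05$, the threshold for $r$ is about $0.22$ when $q_{\rm diff}=2.5$ and about $0.39$ when $q_{\rm diff}=3$.

## 5. Implementation and numerical values

The quantities $\hat\tau$ and $\hat q$ come from an estimate of $K$, which uses no cross-visit products. One obtains $\hat q$ by simulating the standardized Gaussian process, as for a band that treats visits as independent. Dependence enters only through $\hat\sigma(s)$, which may be fitted separately at each $s$. Overestimating $\sigma(s)$ preserves validity.

Table 1 evaluates the formulas at three of the exchangeable designs in [3]. The entries are worst-case values for the stated $q$, not simulation results.

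**TABLE 1.** *Critical values, and coverage of the variance-corrected band, at $\alpha=0.05$*

| $m$ | Structure | $q$ | $q\theta^{-1/2}$ | Value (4.2) | Coverage (4.3) |
|---|---|---|---|---|---|
| 10 | EC(0.10) | 2.5 | 5.74 | 3.20 | 0.79 |
| 10 | EC(0.10) | 3.0 | 6.88 | 4.35 | 0.46 |
| 10 | EC(0.05) | 2.5 | 6.57 | 3.38 | 0.72 |
| 10 | EC(0.05) | 3.0 | 7.88 | 4.69 | 0.21 |
| 20 | EC(0.05) | 2.5 | 8.01 | 3.69 | 0.56 |
| 20 | EC(0.05) | 3.0 | 9.61 | 5.29 | 0.00 |

The last column refers to the models of Theorem 4. They maximize the critical value, but are not claimed to minimize coverage. They also use a growing number of components. For a fixed $K$ with few components, (4.1) can be conservative, and a band based on a consistent estimate of all of $\Omega$ can be narrower.

## Appendix

We use two classical results for a centered Gaussian measure $\gamma$ on $\mathbb R^d$, closed convex sets $A,B$ of positive measure, and $0<t<1$:

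- Prékopa [15]: $\gamma\{tA+(1-t)B\}\ge\gamma(A)^t\gamma(B)^{1-t}$.
- Ehrhard [7]: $\Phi^{-1}[\gamma\{tA+(1-t)B\}]\ge t\,\Phi^{-1}\{\gamma(A)\}+(1-t)\,\Phi^{-1}\{\gamma(B)\}$.

### A.1. Technical assumptions

(A1) $Z_\Omega$ and $Z_K$ have continuous paths, and $\sigma(s)>0$ on $[0,1]$.

(A2) $n^{1/2}(\hat\mu^{(\nu)}-\mu^{(\nu)})$ converges weakly to $Z_\Omega$ in $C[0,1]$.

(A3) $\|\hat\sigma-\sigma\|_\infty+\|\hat\tau-\tau\|_\infty=o_P(1)$, and the estimate of the critical value in use, $q$ or $Q$, is consistent.

Assumption (A2) is the Gaussian approximation underlying the spline bands of [3, 4]. We assume it directly, so the results do not depend on the choice of smoother.

### A.2. Proof of Theorem 1

Replacing $b_k$ and $f_k$ by $b_k/\sigma_k$ and $f_k/\sigma_k$ reduces the theorem to unit variances, which we assume in this subsection. Let $X$ be the Gaussian vector and $\rho_{kl}$ its correlations. The function $F$ is smooth and $0<F<1$. Write $u(b)=\Phi^{-1}\{F(b)\}$, write $F_{kl}$ for the second partial derivatives, and write $\partial_f$ for differentiation in $b$ along a fixed vector $f$.

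**LEMMA 1.** *(a) $F_k>0$, and $F_{kl}\ge0$ for $k\ne l$. (b) $\log F_k(b)+b_k^2/2$ is concave in $b$. (c) $u$ is concave.*

PROOF: Conditioning on $X_k$ gives

$$F_k(b)=\varphi(b_k)\,P\big(X_l-\rho_{kl}X_k\le b_l-\rho_{kl}b_k\ \text{ for all }l\ne k\big).$$

The last factor is a nondegenerate Gaussian distribution function composed with a linear map of $b$, or equals one if $d=1$. It is positive and nondecreasing in $b_l$ for $l\ne k$. By Prékopa's inequality it is log-concave. This proves (a) and (b). Part (c) is Ehrhard's inequality for the sets $\{x:x\le b\}$. ∎

For $f\ne0$ and $p=1,2,3$, define

$$I_p=\sum_kF_k(b)f_k^p,\qquad \mathcal R(b,f)=\frac{-\partial_f^2F(b)}{I_2},\qquad \lambda(b)=\min_{f\ne0}\mathcal R(b,f).$$

The function $\lambda$ is continuous, since it is the smallest eigenvalue of the matrix with entries $-F_{kl}/(F_kF_l)^{1/2}$. We must show that $\lambda\ge u$ wherever $u\ge0$.

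Since $F=\Phi(u)$, we have $\partial_fu=I_1/\varphi(u)$. Lemma 1(c) then gives

$$\mathcal R(b,f)\,I_2=\varphi(u)\{u(\partial_fu)^2-\partial_f^2u\}\ \ge\ u\,I_1^2/\varphi(u).\tag{A.1}$$

**LEMMA 2.** *At every $b$, the minimum defining $\lambda(b)$ is attained at some $f\ge0$. With this $f$ held fixed, $\partial_f\mathcal R(b,f)\ge I_3/I_2$.*

PROOF: By Lemma 1(a), replacing each $f_k$ by $|f_k|$ does not increase $\mathcal R$. So there is a minimizer $f\ge0$. It minimizes over all nonzero vectors, and therefore satisfies the eigenequation

$$\partial_fF_k=-\lambda f_kF_k,\qquad k=1,\ldots,d,\tag{A.2}$$

at $b$, where $\lambda=\lambda(b)$. Hence $\partial_fI_2=-\lambda I_3$.

Lemma 1(b) gives $\partial_f^2\log F_k\le-f_k^2$. Together with (A.2), this yields

$$\partial_f^2F_k=F_k\{(\partial_f\log F_k)^2+\partial_f^2\log F_k\}\le(\lambda^2-1)f_k^2F_k .$$

Multiplying by $f_k\ge0$ and summing gives $\partial_f^3F\le(\lambda^2-1)I_3$. Therefore

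$$\partial_f\mathcal R=\frac{-\partial_f^3F-\lambda\,\partial_fI_2}{I_2}\ \ge\ \frac{(1-\lambda^2)I_3+\lambda^2I_3}{I_2}=\frac{I_3}{I_2}.\qquad∎$$

PROOF OF THEOREM 1: Suppose that $u(b^0)\ge0$ and $\lambda(b^0)<u(b^0)$ for some $b^0$. Let

$$S=\{b:\ b\le b^0,\ u(b)\ge0\}.$$

On $S$ we have $\Phi(b_k)\ge F(b)\ge1/2$, so $0\le b\le b^0$. Thus $S$ is compact. Let $b$ minimize $\lambda-u$ over $S$, so that $\lambda<u$ at $b$. Take $f$ from Lemma 2 at this point. Then $I_1,I_2,I_3>0$.

If $u(b)=0$, then (A.1) gives $\lambda\ge0$, a contradiction. So $u(b)>0$. Now (A.1) gives $uI_1^2/\varphi(u)\le\lambda I_2<uI_2$. The Cauchy–Schwarz inequality gives $I_2^2\le I_1I_3$. Combining these with Lemma 2,

$$\partial_fu=\frac{I_1}{\varphi(u)}<\frac{I_2}{I_1}\le\frac{I_3}{I_2}\le\partial_f\mathcal R(b,f).$$

For small $t>0$, the point $b-tf$ lies in $S$, because $f\ge0$ and $u(b)>0$. By the last display,

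$$(\lambda-u)(b-tf)\le\mathcal R(b-tf,f)-u(b-tf)<\mathcal R(b,f)-u(b)=(\lambda-u)(b).$$

This contradicts the choice of $b$. ∎

### A.3. Proof of Theorem 2

*Step 1: nonsingular covariances and a strict hypothesis.* Let $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$, with standard deviations $\sigma^t$. Let $H(t)$ be the $N(0,\Sigma_t)$ distribution function $F$ evaluated at $z\sigma^t+c$. We assume $H(1)>\Phi(z)$.

By the interpolation formula of [14, 16], the derivative of $F$ in $t$ at a fixed argument is $\frac12\sum_{k,l}\Delta_{kl}F_{kl}$. Put $f_k=\Delta_{kk}^{1/2}$. Using (3.2) and $F_{kl}\ge0$ for $k\ne l$,

$$H'(t)=\frac12\sum_{k,l}\Delta_{kl}F_{kl}+\frac z2\sum_k\frac{F_kf_k^2}{\sigma_k^t}\ \le\ \frac12f^{\mathrm T}\nabla^2Ff+\frac z2\sum_k\frac{F_kf_k^2}{\sigma_k^t}.$$

Whenever $H(t)\ge\Phi(z)$, we have $H(t)\ge1/2$, and Theorem 1 gives

$$H'(t)\le\frac{z-\Phi^{-1}\{H(t)\}}2\sum_k\frac{F_kf_k^2}{\sigma_k^t}\le0 .$$

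Suppose $H\le\Phi(z)$ somewhere, and let $t_0$ be the largest such point. Then $H$ is nonincreasing on $[t_0,1]$, so $H(t_0)\ge H(1)>\Phi(z)$, which is impossible. Hence $H>\Phi(z)$ and $H'\le0$ on $[0,1]$. This gives $H(0)\ge H(1)$.

*Step 2: general vectors.* The function $h(x)=P(X^1\le z\sigma^1+c+x\mathbf 1)$ is nondecreasing and log-concave, and it tends to one. It is therefore strictly increasing wherever $0<h<1$. Since $h(0)\ge\Phi(z)$, we have $h(x)>\Phi(z)$ for all $x>0$.

Fix $\epsilon>0$. Replace $\Sigma_i$ by $\Sigma_i+\delta I$, which leaves $\Delta$ unchanged, and replace $c$ by $c+\epsilon\mathbf 1$. Let $p_0(\delta)$ and $p_1(\delta)$ be the resulting left and right sides of (3.3). By the portmanteau theorem,

$$\liminf_{\delta\downarrow0}p_1(\delta)\ge h(\epsilon/2)>\Phi(z),\qquad \limsup_{\delta\downarrow0}p_0(\delta)\le P(X^0\le z\sigma^0+c+\epsilon\mathbf 1).$$

Step 1 gives $p_0(\delta)\ge p_1(\delta)$ for small $\delta$. Hence $P(X^0\le z\sigma^0+c+\epsilon\mathbf 1)\ge h(0)$. Letting $\epsilon\downarrow0$ proves (3.3).

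*Step 3: processes.* The hypothesis for a process implies the hypothesis for each of its finite-dimensional restrictions. Apply Step 2 on finite sets increasing to a dense set. The paths, the standard deviations and $c$ are continuous, so both probabilities converge to those for the whole index set. ∎

### A.4. Proof of Theorem 3

**LEMMA 3.** *Let $Z$ be a continuous centered Gaussian process on $[0,1]$, and let $w$ be positive and continuous. The distribution functions of $\sup Z/w$ and $\sup|Z|/w$ are continuous on $(0,\infty)$.*

PROOF: Both are log-concave, by Prékopa's inequality and passage to the limit over finite sets. Both are positive on $(0,\infty)$, since the support of a centered Gaussian measure on $C[0,1]$ contains zero [2]. A finite concave function on an open interval is continuous. ∎

PROOF OF THEOREM 3: For (i), put $z=z_{1-\alpha/2}$, $c=(q-z)\tau$ and $w=z\sigma+c>0$. By the definition of $q$,

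$$P(Z_K\le z\tau+c)=\Phi(z).$$

By (2.1), condition (3.2) holds for $K-\Omega$. Theorem 2 therefore gives $P(\sup Z_\Omega/w\le1)\ge1-\alpha/2$.

Let $\hat w$ be the expression in braces in (4.1). By (A2), (A3) and Slutsky's theorem, $\sup n^{1/2}(\hat\mu^{(\nu)}-\mu^{(\nu)})/\hat w$ converges in distribution to $\sup Z_\Omega/w$. Lemma 3 gives the claim for one limit, and the symmetry of $Z_\Omega$ gives it for the other.

For (ii), apply Theorem 2 to the processes $(Z_\Omega,-Z_\Omega)$ and $(Z_K,-Z_K)$ on two copies of $[0,1]$. Their covariance difference is again positive semidefinite. Use $z_{1-\alpha}\ge0$ and $c=(Q-z_{1-\alpha})\tau$, and conclude as before. ∎

### A.5. Proofs of Theorem 4 and the corollaries

PROOF OF THEOREM 4: We describe one subject and take $\mu=0$. For independent standard normal variables $U_k,V_k$, let

$$\eta_L(s)=L^{-1/2}\sum_{k=1}^L\{U_k\cos(2\pi ks)+V_k\sin(2\pi ks)\},\qquad a_L=E\sup_s\eta_L(s).$$

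This process has unit variance, and its values at $1/L,2/L,\ldots,1$ are independent. Hence $a_L\to\infty$. Its supremum is a 1-Lipschitz function of the coefficients, so it has variance at most one by the Gaussian Poincaré inequality [2]. Thus, in probability,

$$\sup_s\eta_L(s)/a_L\to1,\qquad \sup_s\{-\eta_L(s)\}/a_L\to1.\tag{A.3}$$

For $x\ge0$ and $a_L>x$, with $g$ independent of $\eta_L$, put

$$h_L(x)=P\big\{(1-x^2/a_L^2)^{1/2}g+(x/a_L)\sup\eta_L\le q\big\}.$$

Conditioning on $\eta_L$ shows that $h_L$ is continuous. By (A.3), $h_L(x)\to\Phi(q-x)$. If $q>z$, the intermediate value theorem provides $x_L\to q-z$ with $h_L(x_L)=\Phi(z)$ for all large $L$. If $q=z$, take $x_L=0$. Set $\epsilon_L=x_L/a_L$, which tends to zero.

For large $L$, let $(\xi_1,\ldots,\xi_m)\sim N(0,R-\epsilon_L^2\mathbf{11}^{\mathrm T})$ be independent of $\eta_L$. Let $T_L$ be the $\nu$-fold integral from zero of $e^s\eta_L(s)$. Define

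$$X_j(s)=\xi_je^s+\epsilon_LT_L(s),\qquad\text{so that}\qquad X_j^{(\nu)}(s)=e^s\{\xi_j+\epsilon_L\eta_L(s)\}.$$

These curves are smooth, have finitely many components and have the same law for every $j$.

The covariance matrix of the $m$ derivatives at $s$ is $e^{2s}R$. So $\tau(s)=e^s$ and $\sigma(s)=\theta^{1/2}e^s$. The variable $\sup Z_K/\tau$ has the law of $\xi_1+\epsilon_L\sup\eta_L$. Its distribution function is strictly increasing and equals $\Phi(z)$ at $q$. This proves (i).

By (A.3),

$$\sup_s|\xi_1+\epsilon_L\eta_L(s)|=|\xi_1|+q-z+o_P(1),$$

and hence $Q\to q$. By Minkowski's inequality, the standard deviation of $T_L(s)$ is at most $e^s$. The contribution of $\epsilon_LT_L$ to the covariances of the curves and of their integrals therefore vanishes. This proves (ii).

Finally, $Z_\Omega/\tau$ has the law of $\bar\xi+\epsilon_L\eta_L$, where $\bar\xi=m^{-1}\sum_j\xi_j$ has variance $\theta-\epsilon_L^2$. Its absolute supremum is $|\bar\xi|+q-z+o_P(1)$. Dividing by $\theta^{1/2}$ proves (iii). ∎

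PROOF OF COROLLARY 1: Every $\theta\in(0,1]$ arises from an exchangeable $R$ with correlation $(m\theta-1)/(m-1)$, and Theorem 4 applies to this $R$. The limit law in Theorem 4(iii) is continuous, with unique $(1-\alpha)$-quantile $z+(q-z)\theta^{-1/2}$. Any smaller value of $\omega(\theta,q)$ therefore undercovers for large $L$. Evaluating the limiting distribution function at $q=\lim Q$ gives (4.3). ∎

PROOF OF COROLLARY 2: The covariances of $Z_1-Z_2$ and $Z_1+Z_2$ sum to $2(\Omega_1+\Omega_2)$. Apply Theorem 2 with this sum as the larger covariance and with $c=\sqrt2(q_{\rm diff}-z)v$. The standard deviation of $Z_1-Z_2$ is $(1-r)^{1/2}v$, so

$$P\big[Z_1-Z_2\le\{z(1-r)^{1/2}+\sqrt2(q_{\rm diff}-z)\}v\big]\ge1-\alpha/2 .$$

Under (4.4), this limit lies below $q_{\rm diff}v$. Symmetry, Slutsky's theorem and Lemma 3 give the coverage claim.

For the converse, use the models of Theorem 4 with $m=2$, $R_{12}=-r$ and $q=q_{\rm diff}$. Take $X_1$ and $-X_2$ as the paired curves, and estimate by sample means. Their derivatives have pointwise correlation $r$. Along the sequence of models,

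$$\sup_s|Z_1(s)-Z_2(s)|/v(s)\ \longrightarrow\ (1-r)^{1/2}|g|+\sqrt2(q_{\rm diff}-z)$$

in distribution. If (4.4) fails, the limit exceeds $q_{\rm diff}$ with probability greater than $\alpha$. ∎
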